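# A Short Convergence Proof for the Descent Dai-Liao Projection Method on Strongly Monotone Lipschitz Equations, with the Exact Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract :** Abubakar, Kumam and Awwal stated a global convergence theorem for their descent Dai-Liao projection method, for Lipschitz, strongly monotone equations with a solution in a closed convex set, and for parameters $p\ge 1/4$, $q\le 0$. We give a short, self-contained proof that the iterates converge to the solution whenever $p\ge 1/2$ and $q\le0$. The proof needs neither bounded search directions nor subsequences. The restriction on $p$ is necessary: for every $p\in[1/4,1/2)$ and $q\le 0$, a planar example shows that the theorem is false for the algorithm as printed. If the residual difference in the algorithm is instead taken at the line search point, we prove convergence on the whole range $p\ge1/4$, $q\le0$.

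**Keywords :** Monotone equations; Projection method; Dai-Liao parameter; Global convergence

**2010 Mathematics Subject Classification :** 90C30; 90C56; 65K05

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz and strongly monotone. We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

which is assumed to have a solution.

Solodov and Svaiter [13] introduced the hyperplane projection technique for monotone equations, and Wang, Wang and Xu [14] adapted it to convex constraints. Abubakar, Kumam and Awwal [2], extending [1], combined it with the two-parameter family of Dai-Liao directions [3, 5]. This family contains the directions of Hager and Zhang [9] ($p=2$, $q=0$) and of Dai and Kou [4] ($p=1$, $q=0$). The main result of [2], its Theorem 4.4, asserts that $\liminf_k\|F(x_k)\|=0$ for all $p\ge1/4$ and $q\le0$. Its proof quotes a descent lemma and a lemma bounding the directions $d_k$, and then passes to convergent subsequences.

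General convergence frameworks for such methods are given in [8, 10, 11, 12]. They control the direction by hypothesis or by a safeguard. For example, [10] assumes $\|d_k\|\le C\|F(x_k)\|$, and [11] enforces an angle condition and rescales. The algorithm of [2] has no safeguard. It divides by $y_k^Td_k$, where $y_k=F(x_{k+1})-F(x_k)$. Since $x_{k+1}-x_k$ need not be parallel to $d_k$, monotonicity gives no lower bound for this denominator.

We avoid bounding $d_k$. If the iterates fail to converge to the solution, strong monotonicity forces their path to have finite length. For $p\ge1/2$, completing a square then shows that $|\beta_k|$ is at most a Dai-Yuan type parameter, up to a summable relative error. The divergence of the harmonic series gives a contradiction. For Lipschitz, strongly monotone, solvable problems and $q\le0$, the results are as follows.

1. For the algorithm as printed and $p\ge1/2$, the whole sequence converges to the solution (Theorem 4.3). This includes the Hager-Zhang and Dai-Kou parameters, and the choice $p=0.8$, $q=-0.1$ tested in [2].
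2. For the algorithm as printed and each $p\in[1/4,1/2)$, **Theorem 4.4 of [2] is false**, and so is the boundedness lemma on which it rests (Theorem 5.1). Thus item 1 covers every parameter pair for which the printed theorem is true.
3. If $y_k$ is read as $F(z_k)-F(x_k)$, where $z_k$ is the line search point, the sequence converges for all $p\ge1/4$ (Theorem 4.3).

Several ingredients are classical. The distance estimate is that of [13], with the strong monotonicity term retained. Completing the square to obtain descent goes back to [9]; see [3] for this family. The summability condition in Lemma 4.2 is an analogue of Zoutendijk's [15], and the final recursion is due to Dai and Yuan [6, 7]. Item 3 is a result of the type in [10, 12] once its direction estimates are proved. We have not found the comparison (4.2), its use with finite path length, or the counterexample in earlier work.

Section 2 lists the assumptions and Section 3 recalls the algorithm. Section 4 proves convergence. Section 5, which is not needed for that proof, gives the counterexample.

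## 2 Preliminaries

The Euclidean projection $P_\Omega$ fixes the points of $\Omega$ and satisfies

$$\|P_\Omega(x)-P_\Omega(y)\|\le\|x-y\|. \tag{2.1}$$

This is the only outside fact we use. The hypotheses are those of [2].

**Assumption A**

(i) Problem (1.1) has a solution $x_*$.

(ii) There is $L>0$ with $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

(iii) There is $c>0$ with $(F(x)-F(y))^T(x-y)\ge c\|x-y\|^2$ for all $x,y\in\mathbb R^n$.

By (iii), $\|F(x)\|\ge c\|x-x_*\|$, so $x_*$ is the only zero of $F$ in $\mathbb R^n$. With $K=L/c$, (ii) and (iii) give

$$\|F(x)-F(y)\|\,\|x-y\|\le K\,(F(x)-F(y))^T(x-y). \tag{2.2}$$

## 3 The Algorithm

Write $F_k=F(x_k)$ and $s_k=z_k-x_k=\alpha_kd_k$. The directions are $d_0=-F_0$ and

$$d_{k+1}=-F_{k+1}+\beta_{k+1}d_k,\qquad 
\beta_{k+1}=\frac{F_{k+1}^Ty_k}{y_k^Td_k}-\left(p\frac{\|y_k\|^2}{s_k^Ty_k}-q\frac{s_k^Ty_k}{\|s_k\|^2}\right)\frac{F_{k+1}^Ts_k}{y_k^Td_k}. \tag{3.1}$$

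We treat two choices of $y_k$:

$$\textbf{(P)}\quad y_k=F(x_{k+1})-F(x_k),\qquad\qquad \textbf{(S)}\quad y_k=F(z_k)-F(x_k).$$

Choice (P) is the one printed in [2]. The secant choice (S) is what the same formula means under the general scheme $x_{k+1}=x_k+s_k$ displayed in [2, (3.1)]. The two differ because Step 4 below does not put $x_{k+1}=z_k$.

If $y_k^Td_k=0$, then (3.1) is undefined, and we put $\beta_{k+1}=0$. This convention changes no run that is defined in [2].

**Algorithm 3.1** ([2]). Choose $x_0\in\Omega$, $\rho,\sigma\in(0,1)$ and $\varepsilon\ge0$. For $k=0,1,\dots$ do the following.

**Step 1.** Stop if $\|F_k\|\le\varepsilon$.

**Step 2.** Form $d_k$ from (3.1), and stop if $d_k=0$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\,\|d_k\|^2, \tag{3.2}$$

and put $z_k=x_k+\alpha_kd_k$.

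**Step 4.** Stop if $z_k\in\Omega$ and $\|F(z_k)\|\le\varepsilon$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\zeta_kF(z_k)],\qquad \zeta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

If $F(z_k)=0$, then $z_k=x_*\in\Omega$ and the algorithm stops, so $\zeta_k$ is defined whenever it is needed. Set

$$D_k=-F_k^Td_k,\qquad g_k=\frac{D_k}{\|d_k\|},\qquad \ell_k=\zeta_k\|F(z_k)\|=-\frac{F(z_k)^Ts_k}{\|F(z_k)\|}.$$

When $D_k>0$, the line search terminates by continuity. From (3.2), the Cauchy-Schwarz inequality and (2.1),

$$\sigma\|s_k\|^2\le\ell_k\le\|s_k\|,\qquad \|x_{k+1}-x_k\|\le\ell_k. \tag{3.3}$$

We next put $\beta_{k+1}$ in a convenient form. For a fixed $k$ with $y_k^Td_k\neq0$, let

$$f=F_{k+1},\qquad u=\frac{d_k}{\|d_k\|},\qquad \theta=f^Tu,\qquad v=\frac{f^Td_k}{y_k^Td_k}\,y_k,\qquad w=f-pv+q\theta u .$$

Then $v^Tu=\theta$. The factor $\alpha_k$ cancels in (3.1), leaving

$$\beta_{k+1}=\frac{y_k^Tw}{y_k^Td_k},\qquad\text{and hence}\qquad \beta_{k+1}f^Td_k=v^Tw. \tag{3.4}$$

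Therefore

$$D_{k+1}=\|f\|^2-v^Tw=\|f\|^2-f^Tv+p\|v\|^2-q\theta^2. \tag{3.5}$$

## 4 Global convergence analysis

In both lemmas we suppose that Assumption A holds, that $q\le0$, and that either (P) is used with $p\ge1/2$ or (S) is used with $p\ge1/4$.

**Lemma 4.1.** *There are constants $\kappa,C>0$ such that, at every iteration,*

$$D_k\ge\kappa\|F_k\|^2. \tag{4.1}$$

*Moreover, under* (P),

$$|\beta_{k+1}|\,D_k\le\left(1+C\frac{\|y_k\|}{\|F_{k+1}\|}\right)D_{k+1}, \tag{4.2}$$

*and under* (S), $\|d_k\|\le C\|F_k\|$.

*Proof.* We take $\kappa\le1\le C$, so the claims are trivial for $d_0$ and for any step with $y_k^Td_k=0$. Consider any other step.

Under (P), we have $p\ge1/2$, so (3.5) gives

$$2D_{k+1}\ge\|f\|^2+\|f-v\|^2 .$$

This proves (4.1) with $\kappa=1/2$. It also gives $\|f\|\le\sqrt{2D_{k+1}}$ and $\|v\|\le2\sqrt{2D_{k+1}}$. Hence

$$|v^Tw|=\big|\|f\|^2-D_{k+1}\big|\le D_{k+1},\qquad 
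\|w\|\le(1+2p-q)\sqrt{2D_{k+1}}\le C\frac{D_{k+1}}{\|f\|},$$

with $C=2(1+2p-q)$. Since $D_k=(y_k-f)^Td_k$, (3.4) gives $\beta_{k+1}D_k=y_k^Tw-v^Tw$, and (4.2) follows.

Under (S), (2.2) gives $\|y_k\|\le K\,y_k^Tu$. Thus $\|v\|\le K|\theta|\le K\|f\|$, and by (3.4),

$$\|d_{k+1}\|\le\|f\|+K\|w\|\le\big(1+K(1+pK-q)\big)\|f\|.$$

Since $(f-v/2)^Tu=\theta/2$, we also have

$$\|f\|\le\|f-v/2\|+K|\theta|/2\le(1+K)\|f-v/2\|.$$

For $p\ge1/4$, (3.5) gives $D_{k+1}\ge\|f-v/2\|^2$. So (4.1) holds with $\kappa=(1+K)^{-2}$. □

In particular, Step 2 never stops the algorithm, and every line search terminates.

**Lemma 4.2.** *If $\{x_k\}$ is infinite and does not converge to $x_*$, then*

$$\inf_k\|F_k\|>0,\qquad \sum_k\|x_{k+1}-x_k\|<\infty,\qquad \sum_kg_k^2<\infty .$$

*Proof.* Split $x_k-x_*=(x_k-z_k)+(z_k-x_*)$ and use (2.1) and (2.2):

$$\begin{aligned}\|x_{k+1}-x_*\|^2&\le\|x_k-x_*\|^2-2\zeta_kF(z_k)^T(x_k-x_*)+\ell_k^2\\
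&\le\|x_k-x_*\|^2-\ell_k^2-\frac2K\,\ell_k\|z_k-x_*\|.\end{aligned} \tag{4.3}$$

So $\|x_k-x_*\|$ decreases to a limit $e$, which is positive by hypothesis, and $\|F_k\|\ge ce$. Also $\ell_k\to0$, so $s_k\to0$ by (3.3), and $\|z_k-x_*\|\ge e/2$ for large $k$. Summing (4.3) now gives $\sum\ell_k<\infty$. By (3.3), both $\sum\|x_{k+1}-x_k\|$ and $\sum\|s_k\|^2$ are finite.

It remains to show that $g_k=O(\|s_k\|)$. If $\alpha_k=1$, then (4.1) gives $g_k\le\|F_k\|\le\|d_k\|/\kappa=\|s_k\|/\kappa$. Otherwise the point $z_k'=x_k+s_k/\rho$ failed the test (3.2), so

$$g_k=\frac{-F(z_k')^Td_k+(F(z_k')-F_k)^Td_k}{\|d_k\|}\le\big(\sigma\|F(z_k')\|+L\big)\frac{\|s_k\|}{\rho}.$$

The values $F(z_k')$ are bounded, because $\{x_k\}$ and $\{s_k\}$ are. □

**Theorem 4.3.** *Let Assumption A hold and let $q\le0$. Suppose that Algorithm 3.1 uses* (P) *with $p\ge1/2$, or* (S) *with $p\ge1/4$. Then either it stops at a point of $\Omega$ with residual at most $\varepsilon$, or*

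$$x_k\to x_*\qquad\text{and}\qquad\|F(x_k)\|\to0 .$$

*Proof.* Suppose that the run is infinite and $x_k\not\to x_*$. By Lemma 4.2, $\nu=\inf_k\|F_k\|>0$ and $\sum g_k^2<\infty$.

**Case I: choice (S).** Lemma 4.1 gives $g_k\ge\kappa\nu/C$ for all $k$, a contradiction.

**Case II: choice (P).** By Lemma 4.2, $\sum\|y_k\|\le L\sum\|x_{k+1}-x_k\|<\infty$. Hence

$$M=\prod_{k\ge0}\big(1+C\|y_k\|/\nu\big)^2<\infty .$$

Squaring $d_{k+1}+F_{k+1}=\beta_{k+1}d_k$ gives

$$\|d_{k+1}\|^2=\beta_{k+1}^2\|d_k\|^2+2D_{k+1}-\|F_{k+1}\|^2\le\beta_{k+1}^2\|d_k\|^2+\frac{D_{k+1}^2}{\|F_{k+1}\|^2}.$$

Divide by $D_{k+1}^2$ and apply (4.2):

$$\frac1{g_{k+1}^2}\le\big(1+C\|y_k\|/\nu\big)^2\frac1{g_k^2}+\frac1{\nu^2}.$$

Since $g_0=\|F_0\|\ge\nu$, iteration yields $g_k^{-2}\le M(k+1)/\nu^2$. So $\sum g_k^2=\infty$, again a contradiction.

Thus $x_k\to x_*$, and $F(x_k)\to0$ by continuity. □

## 5 A Counterexample for $p<1/2$

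In the example below, the residuals $F_k$ with $k\ge1$ are all parallel. For $p<1/2$, the directions then turn geometrically fast towards the perpendicular, and the iterates stall.

**Theorem 5.1.** *Let $1/4\le p<1/2$, $q\le0$, $\rho,\sigma\in(0,1)$ and $\varepsilon\ge0$. There are a closed convex set $\Omega\subset\mathbb R^2$, a piecewise affine map $F$ satisfying Assumption A, and a point $x_0\in\Omega$ with the following properties. Algorithm 3.1 with* (P) *never stops, $y_k^Td_k\ne0$ for all $k$, the sequence $\{x_k\}$ is bounded, and*

$$\inf_k\|F(x_k)\|>\varepsilon,\qquad\|d_k\|\to\infty .$$

*Proof.* **The problem.** Choose $\delta\in(0,1)$ so small that $\mu=1-p+4q\delta^2>1/2$, and put

$$\gamma=\frac{\mu}{1-\mu}>1,\qquad\omega=\frac{\delta}{\sqrt{1+\delta^2}},\qquad\eta=\frac{\rho\omega^3}{\sigma}.$$

Choose $R$ so large that

$$\delta^2\Big(\frac R2-\frac1\sigma\Big)>\varepsilon+\frac{10}{\sigma},\qquad \frac1\sigma+\sum_{j\ge0}\min\Big\{\frac1\sigma,\,8R\gamma^{-j}\Big\}\le\frac R2. \tag{5.1}$$

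This is possible because the sum is $O(\log R)$. Let

$$\varphi(\xi)=\delta\min\{\xi,\ (R-\eta)(R-\xi)/\eta\},$$

so that $\varphi(\xi)=\delta\xi$ for $\xi\le R-\eta$ and $\varphi(R)=0$. Let $\Lambda$ be a Lipschitz constant of $\varphi$, and define

$$F(\xi_1,\xi_2)=\big(\delta^2\xi_1,\ \varphi(\xi_1)+N\xi_2\big),\qquad N=\frac{\delta^2}{2}+\frac{\Lambda^2}{2\delta^2},\qquad\Omega=\mathbb R\times\{0\},\qquad x_0=(R,0).$$

The inequality $\Lambda|h_1h_2|\le\delta^2h_1^2/2+\Lambda^2h_2^2/(2\delta^2)$ shows that Assumption A holds with $c=\delta^2/2$ and $x_*=0$.

Put $a=(\delta^2,\delta)$ and $b=(\delta,-\delta^2)$. These vectors are orthogonal, with $\|a\|^2=\|b\|^2<2\delta^2$, and

$$F(r,0)=ra\qquad\text{for }r\le R-\eta.$$

Write $x_k=(r_k,0)$ and $\tau_k=|b^Td_k|/|a^Td_k|$.

**The angle recursion.** Suppose $F_{k+1}=r_{k+1}a\neq0$, $a^Td_k\ne0$ and $y_k^Td_k\ne0$. In the notation of Section 3, set

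$$\lambda_{k+1}=\frac{v^Tw}{\|f\|^2}=\frac{f^Tv-p\|v\|^2}{\|f\|^2}+\frac{q}{1+\tau_k^2}. \tag{5.2}$$

By (3.4), $\beta_{k+1}a^Td_k=\lambda_{k+1}a^Tf$. Hence $a^Td_{k+1}=-(1-\lambda_{k+1})a^Tf$, while $b^Td_{k+1}=\beta_{k+1}b^Td_k$. If $\lambda_{k+1}<1$, it follows that

$$D_{k+1}=(1-\lambda_{k+1})\|F_{k+1}\|^2>0,\qquad \tau_{k+1}=\frac{|\lambda_{k+1}|}{1-\lambda_{k+1}}\,\tau_k. \tag{5.3}$$

**The first iteration.** Here $d_0=(-\delta^2R,0)$ and $\tau_0=1/\delta$. The trial points are $(R-h,0)$ with $h=\rho^m\delta^2R<R$. For $h\ge\eta$, the value of $F$ there is a positive multiple of $a$, so (3.2) reads $h\le\omega/\sigma$. As $\delta^2R>\omega/\sigma$ and $\rho\omega/\sigma>\eta$, the accepted $h$ lies in $(\rho\omega/\sigma,\,\omega/\sigma]$. By (5.1), no stopping test is met.

The vector $\zeta_0F(z_0)$ is the orthogonal projection of $(h,0)$ onto the line spanned by $a$. Thus

$$\eta<R-r_1=h\omega^2<1/\sigma,\qquad F_1=r_1a .$$

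Now $y_0=(-\delta^2(R-r_1),\,\delta r_1)$, so $y_0^Td_0\ne0$ and $v=-r_1y_0/(R-r_1)$. Therefore $X=\|v\|/\|F_1\|\ge\sigma r_1/2\ge5$, by (5.1). From (5.2), $\lambda_1\le X-X^2/4\le-1$. By (5.3), $\tau_1\ge1/(2\delta)$.

**The later iterations.** We prove by induction that, for $k\ge1$,

$$\frac R2\le r_k\le R-\eta,\qquad \tau_k\ge\frac{\gamma^{k-1}}{2\delta},\qquad\text{and}\qquad \mu\le\lambda_k\le1-p\ \text{ if }k\ge2. \tag{5.4}$$

The case $k=1$ is done. Assume (5.4) up to $k$. Then $D_k>0$, so the line search terminates.

First, $z_k\ne0$. For $k=1$, the second coordinate of $d_1$ is $-\delta r_1\ne0$. For $k\ge2$, (5.3) gives $D_k<\delta^2r_k^2$, so $F_k^Tz_k=\delta^2r_k^2-\alpha_kD_k>0$. Hence $F(z_k)\neq0$, and the first part of (3.3) gives $\|s_k\|\le1/\sigma$.

Next, since $F(z_k)^Ts_k<0$, strong monotonicity gives $c\|s_k\|^2\le-F_k^Ts_k=g_k\|s_k\|$. Also

$$g_k=\frac{\|F_k\|}{\sqrt{1+\tau_k^2}}\le4\delta^2R\gamma^{1-k}, \tag{5.5}$$

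so $\|s_k\|\le8R\gamma^{1-k}$.

The first coordinates of $F_k$ and $F(z_k)$ are at least $\delta^2(R/2-1/\sigma)>\varepsilon$. So the algorithm does not stop, and

$$0<r_k-r_{k+1}\le\ell_k\le\|s_k\|\le\min\{1/\sigma,\ 8R\gamma^{1-k}\}.$$

Summing these bounds and using (5.1) gives $r_{k+1}\ge R/2$.

Finally, $y_k=(r_{k+1}-r_k)a$ is a nonzero multiple of both $F_k$ and $F_{k+1}$. Hence $y_k^Td_k\neq0$ and $v=f$. By (5.2),

$$\lambda_{k+1}=1-p+\frac{q}{1+\tau_k^2}\in[\mu,\,1-p],$$

and (5.3) gives $\tau_{k+1}\ge\gamma\tau_k$. This proves (5.4).

Thus $\{x_k\}$ is bounded and $\|F_k\|\ge\delta^2R/2>\varepsilon$ for all $k$. Moreover, $\|d_k\|=D_k/g_k\ge p\|F_k\|^2/g_k\to\infty$ by (5.3) and (5.5). □

This example contradicts both Theorem 4.4 and Lemma 4.3 of [2] for the printed choice (P). It makes no assertion about the algorithm of [1].

## 6 Conclusions

For Lipschitz, strongly monotone problems with a feasible solution, and for $p\ge1/4$ and $q\le0$, the convergence theorem of [2] holds for the printed algorithm exactly when $p\ge1/2$. In that range it follows from finite path length, one completed square and the Dai-Yuan recursion, and the whole sequence converges. With the secant difference $y_k=F(z_k)-F(x_k)$, the same conclusion holds for every $p\ge1/4$.
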